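\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\cN}{\mathcal N}
\newcommand{\tN}{\widetilde{\mathcal N}}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Multilevel Method Computing Almost All Finite Element Eigenvalues to Discretization Accuracy in Nearly Linear Work}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A randomized multilevel scheme is presented for the whole spectrum of a symmetric, uniformly elliptic Dirichlet problem with bounded measurable coefficients in two or three dimensions. The problem is discretized by linear elements with $N$ unknowns on a quasi-uniform mesh of size $h$. Discretization accuracy means an error $\tau h^2$ in the reciprocal eigenvalue, for any fixed $\tau>0$, and work is counted in exact real arithmetic. With high probability, the scheme computes all but at most $\sqrt N$ of the $N$ eigenvalues to this accuracy in $N(\log N)^{\mathcal O(1)}$ operations in total. No exception occurs among the first $\sqrt N$ eigenvalues, and the value returned for an exceptional index $k$ is accurate for an index within $\sqrt k$ of $k$. The same work gives, in implicit form, an almost tight frame of $\mathcal O(N)$ approximate eigenfunctions, with analysis and synthesis in nearly linear work. A variant has no exceptions and, with fast matrix multiplication, needs $\mathcal O(N^{1.13})$ operations in two dimensions and $\mathcal O(N^{1.28})$ in three. No assumption is made on spectral gaps or multiplicities.
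\end{abstract}

\section{Introduction}

Multigrid methods solve an elliptic boundary value problem up to the discretization error with work proportional to the number $N$ of unknowns. To do the same for eigenvalue problems has been a goal since \cite{BMR,Hackbusch}. Building on the multilevel correction method \cite{LinXie}, Xie \cite{Xie} gave a full multigrid scheme in which one eigenpair costs as much as one source problem. Its constants depend on the eigenpair, and the coarsest mesh must be fine enough for that eigenpair. Related methods treat rough coefficients \cite{HHLZ,MP,XZO} and interior or clustered eigenvalues \cite{EigenWave,LiangXu}.

These methods either store a fine grid vector for each eigenpair or leave a reduced eigenvalue problem that grows with the number of eigenpairs. They therefore give no nearly linear bound for the whole spectrum. In one dimension, Livne and Brandt \cite{LivneBrandt} proposed a multiscale representation of all eigenfunctions with a fast transform. On manifolds, butterfly compression has recently been used to accelerate such transforms \cite{BPO}. Spectral density methods \cite{LSY} apply in any dimension. By \cite{MMRS}, about $1/\eps$ products with a symmetric matrix of norm one determine its eigenvalues with mean error $\eps$. For the discrete solution operator, discretization accuracy corresponds to $\eps\approx h^2$, so these products cost about $N^{1+2/d}$ operations in dimension $d$. In the plane this is $N^2$.

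The purpose of this paper is to show that almost the entire spectral decomposition costs as much as one source problem, up to logarithmic factors. We consider linear elements on quasi-uniform meshes, $d=2,3$, and bounded measurable uniformly elliptic coefficients. The tolerance is $\tau h^2$ for the reciprocal eigenvalues, which is a relative accuracy of order $\tau(k/N)^{2/d}$ for the $k$-th eigenvalue. In exact arithmetic and with high probability, we obtain the following results.
\begin{itemize}
\item All but $\sqrt N$ of the $N$ eigenvalues, including the first $\sqrt N$, are computed in $N(\log N)^{\mathcal O(1)}$ operations. The remaining outputs are accurate eigenvalues whose index $k$ is wrong by at most $\sqrt k$ (Theorems \ref{thm:error} and \ref{thm:work}).
\item All $N$ eigenvalues, with the correct indices, are computed in $\mathcal O(N^{1.13})$ operations for $d=2$ and $\mathcal O(N^{1.28})$ for $d=3$, using fast matrix multiplication (Theorem \ref{thm:exact}).
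\item Any finite element function can be expanded in $\mathcal O(N)$ approximate eigenfunctions, and recovered from the expansion, in $N(\log N)^{\mathcal O(1)}$ operations including the setup (Theorem \ref{thm:frame}).
\end{itemize}
To our knowledge, no nearly linear bound for the whole spectrum at this accuracy was known for general domains and coefficients with $d\ge2$.

The method rests on a balance between the levels. The eigenvalues of size $\Lambda$ are carried, up to a negligible error, by a sparse matrix of order about $\Lambda^{d/2}$. They are needed only to relative accuracy $h^2\Lambda$, which polynomials of degree about $(h^2\Lambda)^{-1}$ can resolve. Order times degree is $\Lambda^{d/2-1}h^{-2}$, and this is $\mathcal O(N)$ on every level because $d\geq2$.

Several tools are borrowed. Coarse spaces made by cutting smoothed random vectors into pieces appear in \cite{Brezina,Luscher}, and the compression of powers of a diffusion operator in \cite{CM}. We use the randomized range finder \cite{HMT} and probing by colouring \cite{TangSaad}. High Chebyshev moments are known to tolerate more noise than low ones \cite{MMRS} and to need fewer samples \cite{HT}. Extracting many spectral windows from one propagated vector is the idea of filter diagonalization \cite{Neuhauser}.

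The paper is arranged in the following way. Section 2 fixes the finite element setting and the measure of accuracy. Section 3 contains the algorithm for the eigenvalues, with its error and work estimates. Section 4 treats the eigenfunctions, and the last section discusses what remains open.

\section{Finite element method for the eigenvalue problem}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. We study the problem
\begin{equation}
-\nabla\cdot(\mathcal A\nabla u)+\phi u=\lambda u\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega.
\end{equation}
The coefficients are measurable, $\mathcal A$ is symmetric, $a_0I\le\mathcal A\le a_1I$ with $a_0>0$, and $0\le\phi\le a_1$. Put
\[
a(u,v)=\int_\Omega(\nabla u\cdot\mathcal A\nabla v+\phi uv),\qquad b(u,v)=\int_\Omega uv,
\]
with the associated norms $\|\cdot\|_a$ and $\|\cdot\|_b$. The eigenvalues are $\lambda_1\le\lambda_2\le\cdots$.

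Let $V_h\subset H_0^1(\Omega)$ be the linear finite element space on a shape-regular, quasi-uniform simplicial mesh with largest diameter $h$ and interior vertices $x_1,\dots,x_N$. Thus $N\asymp h^{-d}$. The discrete eigenpairs satisfy
\begin{equation}
a(\bar u_k,v)=\bar\lambda_k\,b(\bar u_k,v)\quad\forall v\in V_h,\qquad b(\bar u_k,\bar u_l)=\delta_{kl},
\end{equation}
with $\bar\lambda_1\le\dots\le\bar\lambda_N$. We work with the reciprocals and their counting function,
\[
\mu_k=1/\bar\lambda_k,\qquad \cN(y)=\#\{k:\mu_k\ge y\}.
\]

Fix $\tau\in(0,1]$ and $s\ge1$. The constants $c,C>0$ depend only on $\Omega$, $a_0$, $a_1$, the mesh constants, $\tau$ and $s$. The algorithms may use these data, and $N$ is assumed to exceed a constant of the same kind. We write $\Ot(X)$ for $\mathcal O(X\log^CN)$.

Define $T:L^2(\Omega)\to H_0^1(\Omega)$ by $a(Tf,v)=b(f,v)$ for all $v\in H_0^1(\Omega)$. Let $P_h$ be the $a$-orthogonal projection onto $V_h$ and, as in \cite{Xie}, put
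\[
\eta_a(h)=\sup_{\|f\|_b=1}\|(I-P_h)Tf\|_a.
\]
The next estimates are standard (cf.\ \cite{BO}).

\begin{lemma}\label{lem:fem}
For $1\le k\le N$, with constants independent of $\tau$ and $s$,
\[
ck^{2/d}\le\lambda_k\le\bar\lambda_k\le Ck^{2/d},\qquad 0\le 1/\lambda_k-\mu_k\le\eta_a^2(h),\qquad \eta_a^2(h)\ge ch^2 .
\]
\end{lemma}
\begin{proof}
Comparison with a cube containing $\Omega$ gives $\lambda_k\ge ck^{2/d}$ for all $k$. For $k\le cN$, the upper bound follows from the min-max principle applied to the interpolants of $k$ separated tent functions of width $ck^{-1/d}$. For $k>cN$ it is the inverse inequality. Since $b((T-P_hT)f,f)=\|(I-P_h)Tf\|_a^2$, the operator $T-P_hT$ on $L^2(\Omega)$ is nonnegative and has norm $\eta_a^2(h)$. The nonzero eigenvalues of $P_hT$ are the $\mu_k$. Weyl's inequalities give the second estimate and also $\eta_a^2(h)\ge1/\lambda_{N+1}$. Finally, $\lambda_{N+1}\le Ch^{-2}$ by comparison with a cube contained in $\Omega$.
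\end{proof}

Consequently $|\tmu-\mu_k|\le\tau h^2$ implies $|\tmu-1/\lambda_k|\le(1+C\tau)\eta_a^2(h)$. Such a value obeys essentially the same a priori bound as the finite element eigenvalue, whatever the regularity of the problem. This is what we call \emph{discretization accuracy}.

Work is counted in exact real arithmetic. Arithmetic operations, comparisons, rounding, elementary functions, and uniform or Gaussian random numbers have unit cost. A Gaussian vector or matrix has independent standard normal entries. An event holds \emph{with high probability} if its failure probability can be made smaller than any prescribed power of $1/N$ by adjusting the constants. Only polynomially many such events occur below, so all theorems hold with probability at least $1-N^{-s}$.

The input consists of the vertices and the stiffness and mass matrices $A$ and $B$. We multiply the nodal basis by $h^{-d/2}$, so that $cI\le B\le CI$ and $0<A\le Ch^{-2}I$. A function with coefficient vector $v$ is identified with $B^{1/2}v\in\mathbb R^N$. Then $\|\cdot\|_b$ becomes the Euclidean norm $\|\cdot\|$, and $(\bar\lambda_k,\bar u_k)$ are the eigenpairs of
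\[
L=B^{-1/2}AB^{-1/2}.
\]

\begin{lemma}\label{lem:solve}
Let $0<t\le C$ and let $\beta>0$ be fixed. With high probability, $B^{\pm1/2}x$ and $(I+tL)^{-1}x$ can be computed with error $N^{-\beta}\|x\|$ in $\Ot(N)$ operations.
\end{lemma}
\begin{proof}
The binomial series approximates $B^{\pm1/2}$ by polynomials in $B$ of degree $\mathcal O(\log N)$. We have $(I+tL)^{-1}=B^{1/2}(B+tA)^{-1}B^{1/2}$. Let $\Delta$ be the graph Laplacian of the mesh with the boundary rows and columns deleted. Then $B+tA$ is spectrally equivalent to $I+th^{-2}\Delta$, uniformly in $t$ and $h$. The latter matrix is sparse, symmetric and diagonally dominant. By \cite{ST}, such systems are solved to any accuracy $N^{-C}$ in $\Ot(N)$ operations; a failed attempt is detected from the residual and repeated. Hence $\mathcal O(\log N)$ preconditioned Richardson steps suffice.
\end{proof}

Any other solver of nearly linear cost for these source problems, such as a multigrid iteration, may be used instead.

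From now on we use the parameters
\begin{equation}\label{param}
\zeta=N^{-\kappa},\quad q=\lceil\log(4/\zeta)\rceil,\quad p=6q,\quad r=\lceil\log^9N\rceil,\quad \delta=10^{-4}\tau h^2/q,
\end{equation}
where $\kappa$ is a large constant depending on $s$. A quantity is \emph{negligible} if it is at most $N^{C_0}\zeta$ with $C_0$ independent of $\kappa$.

\section{Multilevel algorithm for the eigenvalues}

We use the levels $\Lambda_j=2^{j-1}\Lambda_1$, $1\le j\le J$. By Lemma \ref{lem:fem} we can choose them in advance so that
\[
c\le\Lambda_1\le\bar\lambda_1,\qquad 2\bar\lambda_N\le\Lambda_J\le Ch^{-2}.
\]
Then $J=\mathcal O(\log N)$, and the intervals $[1/\Lambda_j,2/\Lambda_j]$ cover $[\mu_N/2,\mu_1]$. In the next two subsections one level $\Lambda=\Lambda_j$ is fixed.

\subsection{One coarsening step}

Put
\[
H=\Lambda^{-1/2},\qquad t=H^2/p,\qquad R=(I+tL)^{-1},\qquad F=R^p,\qquad \rho=H\log^3N.
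\]
Note that $ch\le H\le C$. Partition $\mathbb R^d$ into cubes of side $H$. For a cube $z$, let $\chi_z$ be the diagonal matrix that keeps the coordinates with $x_i\in z$. By Lemma \ref{lem:solve}, $Fx$ can be computed with error $\zeta^4\|x\|$ in $\Ot(N)$ operations. All products with $F$ are formed to this accuracy.

\begin{algorithm}\label{alg:coarse} One Coarsening Step
\begin{enumerate}
\item Draw a Gaussian $N\times r$ matrix $\Gamma$ and compute $Y\approx F\Gamma$.
\item For each cube $z$, compute an orthonormal basis of the column space of $\chi_zY$. Let $Q$ be the $N\times n$ matrix whose columns are all these vectors. The distance between two columns means the distance between the centres of their cubes.
\item Colour the columns so that distinct columns at distance at most $2\rho$ have different colours. For each colour, apply $Q^TF$ to the sum of the columns of that colour.
\item If the columns $i$ and $l$ are at distance at most $\rho$, let $G_{il}$ be entry $i$ of the result for the colour of $l$. Otherwise let $G_{il}=0$. Replace $G$ by its symmetric part.
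\end{enumerate}
\end{algorithm}

We say that an $N\times N$ matrix has \emph{reach} $\varrho$ if its entry $(i,l)$ vanishes whenever $|x_i-x_l|>\varrho$. Reaches add under multiplication.

\begin{lemma}\label{lem:local}
In the spectral norm, $F$ is within $\zeta^4$ of a matrix of reach $CH\log^2N$, and each $\chi_zF$ is within $\zeta^4$ of a matrix of rank at most $r$.
\end{lemma}
\begin{proof}
For the first claim we use the argument of Combes and Thomas \cite{CT}. Let $Z=B+tA$, fix $l$, and put $\Theta=\mathrm{diag}(e^{\alpha|x_i-x_l|})$ with $0<\alpha\le 1/h$. The matrix $Z$ has reach $h$, boundedly many entries in each row, and entries bounded by $C(1+th^{-2})$. The symmetric part of $\Theta Z\Theta^{-1}$ is obtained by multiplying these entries by factors between $1$ and $\cosh(\alpha h)$. It therefore differs from $Z$ by at most $C\alpha^2(h^2+t)\le C\alpha^2H^2$. Since $Z\ge cI$, the choice $\alpha=c/H$ gives $\|\Theta Z^{-1}\Theta^{-1}\|\le C$. Hence
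\[
|(Z^{-1})_{il}|\le Ce^{-c|x_i-x_l|/H}.
\]
Together with the polynomial approximation of $B^{\pm1/2}$, this shows that for every fixed $\beta$ the matrices $B^{\pm1/2}$ and $R$ are within $N^{-\beta}$ of matrices of reach $CH\log N$. As $\|R\|\le1$, taking the $p$-th power increases the error by at most the factor $2p$. The first claim follows.

For the second claim let $\ell=c\sqrt t$ with $c$ small. If $\ell<h$, then $z$ contains at most $Cp^{d/2}\le r$ vertices and there is nothing to prove. Let $\ell\ge h$. Partition space into cubes of side $\ell$, and let $\Pi_0$ replace the coordinates in each small cube by their mean. Let $u\in V_h$, extended by zero, have coefficient vector $v$. The part of $\|(I-\Pi_0)v\|^2$ coming from one small cube is at most $C\min_{\xi\in\mathbb R}\|u-\xi\|^2_{L^2}$, where the norm is taken over the concentric cube of side $3\ell$. Poincar\'e's inequality and summation give
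\[
\|(I-\Pi_0)v\|^2\le C\ell^2a(u,u).
\]
Put $\Pi=B^{1/2}\Pi_0B^{-1/2}$ and $E=(I-\Pi)R$. Taking $v=B^{-1/2}Rx$, we find
\[
\|Ex\|^2\le C\ell^2\,x^TRLRx\le C\ell^2t^{-1}\|x\|^2\le\tfrac14\|x\|^2
\]
by the choice of $\ell$. Since $R-E=\Pi R$,
\begin{equation}\label{telescope}
F\chi_z=E^p\chi_z+\sum_{m=0}^{p-1}R^{p-1-m}B^{1/2}\,\Pi_0\,\big(B^{-1/2}RE^m\big)\chi_z .
\end{equation}
The first term has norm at most $2^{-p}\le\zeta^4/2$. The matrix $\Pi_0$ has reach $CH$. As in the first part, we may therefore replace each $B^{-1/2}RE^m$ by a matrix $X_m$ of reach $CH\log^2N$, changing the sum by at most $\zeta^4/2$. The rank of $\Pi_0X_m\chi_z$ is at most the number of small cubes within this distance of $z$, which is $\mathcal O((\sqrt p\log^2N)^d)$. The modified sum has rank $\mathcal O(\log^{5d/2+1}N)$, which is at most $r$. Transposition completes the proof.
\end{proof}

\begin{theorem}\label{thm:coarse}
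Algorithm \ref{alg:coarse} needs $\Ot(N)$ operations. We have $Q^TQ=I$ and $n\le Cr\Lambda^{d/2}$. A product with $Q$ or $Q^T$ costs $\Ot(N)$ operations, and a product with $G$ costs $\Ot(\Lambda^{d/2})$. With high probability,
\begin{equation}\label{compress}
\|F-QGQ^T\|\le\zeta.
\end{equation}
\end{theorem}
\begin{proof}
At most $CH^{-d}$ cubes meet $\Omega$, and each carries at most $r$ columns. A periodic colouring uses $\mathcal O(r(\rho/H)^d)$ colours, and the same bound holds for the number of entries in a row of $G$. This proves all statements except (\ref{compress}).

Fix $z$ and write $\chi_zF=X+X'$, where $X$ has rank at most $r$ and $\|X'\|\le\zeta^4$. Choose an $N\times r$ matrix $V$ with orthonormal columns such that $X=XVV^T$. Then $\Xi=V^T\Gamma$ is a Gaussian $r\times r$ matrix. By \cite{Edelman}, $\|\Xi^{-1}\|\le1/\zeta$ except with probability $C\sqrt r\zeta$. With high probability the Frobenius norm satisfies $\|\Gamma\|_{\rm F}\le N$, so that $\|\chi_zY-XV\Xi\|\le2N\zeta^4$. It follows that
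\[
\|\chi_zF-\chi_zY\,\Xi^{-1}V^T\|\le3N\zeta^3,
\]
and hence $\|(I-QQ^T)\chi_zF\|\le3N\zeta^3$. Summing over at most $N$ nonempty cubes gives $\|(I-QQ^T)F\|\le\zeta^2$.

By Lemma \ref{lem:local}, the entries of $Q^TFQ$ between columns at distance greater than $\rho$ are at most $\zeta^4$. At most one column of each colour lies within distance $\rho$ of a given column. Every entry of $G-Q^TFQ$ is therefore at most $2N\zeta^4$, and $\|G-Q^TFQ\|\le\zeta^2$. Altogether $\|F-QGQ^T\|\le3\zeta^2\le\zeta$.
\end{proof}

\subsection{One counting step}

We now use $G$ to count eigenvalues. For $y>0$ define the angle
\[
\theta(y)=\arccos\Big[\Big(1+\frac1{p\Lambda y}\Big)^{-p}\Big],\qquad \theta_k=\theta(\mu_k).
\]
The eigenvalues of $F$ are $\cos\theta_k$. The function $\theta$ is decreasing, and differentiation shows that, uniformly in $p$,
\begin{equation}\label{angle}
c\Lambda\le|\theta'(y)|\le C\Lambda,\quad e^{-2}\le\cos\theta(y)\le\tfrac45\qquad\text{for }y\in I_\Lambda:=\Big[\frac1{2\Lambda},\frac4\Lambda\Big].
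\end{equation}
Let $D$ be the smallest power of two for which $\eps:=\pi q/D\le c_1\delta\Lambda$, where $c_1$ is a small constant. The \emph{thresholds} of the level are the numbers $y$ such that
\[
\theta(y)=i\eps\in[\theta(2/\Lambda)-\eps,\ \theta(1/\Lambda)+\eps]\quad\text{for an integer }i.
\]
There are at most $C/(\delta\Lambda)$ of them, and fewer than $D$. Since $\eps\le C/q$, (\ref{angle}) and the choice of $c_1$ give, for every threshold $y$,
\begin{equation}\label{resolve}
|\theta(y')-\theta(y)|\le7\eps\quad\Longrightarrow\quad y'\in I_\Lambda\ \text{ and }\ |y'-y|<\delta .
\end{equation}
We have $D=\Ot(h^{-2}\Lambda^{-1})$. The balance described in the introduction is thus
\begin{equation}\label{balance}
\Lambda^{d/2}D=\Ot(\Lambda^{d/2-1}h^{-2})=\Ot(N).
\end{equation}

Assume (\ref{compress}). Since $0\le F\le(1-ch^2)I$, the spectrum of $G$ lies in $[-1,1]$. Write the eigenvalues of $QGQ^T$ in decreasing order as $\cos\widehat\theta_k$ with $\widehat\theta_k\in[0,\pi]$. By Weyl's inequality,
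\begin{equation}\label{match}
|\cos\widehat\theta_k-\cos\theta_k|\le\zeta,\qquad|\widehat\theta_k-\theta_k|\le\pi\sqrt\zeta\le\eps .
\end{equation}
These are the eigenvalues of $G$ together with $N-n$ zeros. The zeros have angle $\pi/2$, which exceeds every threshold angle by a constant, so they enter none of the counts below.

Let $T_m$ be the Chebyshev polynomials. For $0<i\eps<\pi/2$ define
\begin{equation}\label{step}
\sigma_i(x)=\frac{i\eps}\pi+\frac2\pi\sum_{m=1}^{D-1}e^{-\pi qm^2/(2D^2)}\,\frac{\sin(mi\eps)}m\,T_m(x).
\end{equation}
At $x=\cos\theta$, the corresponding infinite series is the Fourier series of
\[
\mathbb P\big(\theta+D^{-1}\sqrt{\pi q}\,g\in[-i\eps,i\eps]+2\pi\mathbb Z\big),
\]
where $g$ is a standard normal variable. The omitted terms sum to at most $2e^{-\pi q/2}\le\zeta/2$, and also $\mathbb P(D^{-1}\sqrt{\pi q}\,|g|\ge\eps)\le2e^{-\pi q/2}$. So for $\theta\in[0,\pi]$, up to an error $\zeta$, the value $\sigma_i(\cos\theta)$ lies in $[0,1]$, increases with $i$, equals $1$ for $\theta\le(i-1)\eps$, and equals $0$ for $\theta\ge(i+1)\eps$. By (\ref{resolve}) and (\ref{match}), a threshold $y$ with $\theta(y)=i\eps$ satisfies
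\begin{equation}\label{sandwich}
\cN(y+\delta)-N\zeta\le\tr\sigma_i(G)\le\cN(y-\delta)+N\zeta .
\end{equation}

For the same threshold we define two windows,
\[
w_y=\sigma_{i+2}-\sigma_{i-2},\qquad w_y^+=\sigma_{i+4}-\sigma_{i-4}.
\]
Up to an error $2\zeta$, both take values in $[0,1]$, and
\begin{equation}\label{windows}
w_y(\cos\theta)=\begin{cases}1,&|\theta-i\eps|\le\eps,\\0,&|\theta-i\eps|\ge3\eps,\end{cases}\qquad
w_y^+(\cos\theta)=\begin{cases}1,&|\theta-i\eps|\le3\eps,\\0,&|\theta-i\eps|\ge5\eps.\end{cases}
\end{equation}
Finally, by Lemma \ref{lem:fem} we can fix $C_*$ such that $8\bar\lambda_k\le C_*k^{2/d}$ for all $k$.

\begin{algorithm}\label{alg:count} One Counting Step

For every threshold $y$, with $\theta(y)=i\eps$, compute two integers $\tN(y)$ and $K(y)$.
\begin{enumerate}
\item If $\Lambda\le C_*N^{1/d}$, add to a copy of $G$ a diagonal matrix with independent entries uniform in $[0,\zeta]$. Reduce the sum to tridiagonal form by $n$ Lanczos steps from a Gaussian vector, and find all its eigenvalues within $\zeta$ by bisection. Let $\tN(y)$ be the number of computed eigenvalues above $\cos\theta(y)$.
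\item If $\Lambda>C_*N^{1/d}$, draw Gaussian vectors $g_1,\dots,g_S\in\mathbb R^n$, where $S=D\lceil r\log^{10}N\rceil$. For $1\le m<D$ compute
\[
\widetilde c_m=\frac1{\lfloor S/m\rfloor}\sum_{\nu\le S/m}g_\nu^TT_m(G)g_\nu .
\]
Evaluate $\tr\sigma_i(G)$ from (\ref{step}) with $\widetilde c_m$ in place of $\tr T_m(G)$, and let $\tN(y)$ be the nearest integer.
\item In both cases, draw new Gaussian vectors $g'_1,\dots,g'_r$ and put
\[
K(y)=\Big\lfloor\frac12+\frac2r\sum_{\nu=1}^r(g'_\nu)^Tw_y^+(G)g'_\nu\Big\rfloor .
\]
The threshold $y$ is called active if $K(y)>0$.
\end{enumerate}
The same random vectors are used for all thresholds of the level.
\end{algorithm}

We measure the counting error by the integer
\[
e(y)=\operatorname{dist}\big(\tN(y),\,[\cN(y+\delta),\cN(y-\delta)]\big).
\]

\begin{theorem}\label{thm:count}
Assume (\ref{compress}). Algorithm \ref{alg:count} needs $\Ot(N)$ operations, and the following statements hold with high probability. If $\Lambda\le C_*N^{1/d}$, then $e(y)=0$ for all thresholds. On every level,
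\begin{equation}\label{counterror}
\sum_ye(y)^2\le\Lambda^{d/2}\log^{-6}N,
\end{equation}
and every threshold satisfies
\begin{equation}\label{dimension}
\#\{k:|\widehat\theta_k-\theta(y)|\le3\eps\}\le K(y)\le4\,\#\{k:|\widehat\theta_k-\theta(y)|<5\eps\}.
\end{equation}
\end{theorem}
\begin{proof}
In step 1, the discriminant of the characteristic polynomial is a nonzero polynomial in the added diagonal entries. Almost surely, therefore, the spectrum is simple and the starting vector is cyclic. The three-term Lanczos recurrence then yields a tridiagonal matrix with the same spectrum, and each bisection step costs $\mathcal O(n)$ operations \cite{Parlett}. Here $\Lambda^{d/2}\le C\sqrt N$, so the work is $\Ot(\Lambda^d+D)=\Ot(N)$. The computed eigenvalues are within $2\zeta$ of those of $G$. Hence $e(y)=0$ by (\ref{resolve}) and (\ref{match}).

In step 2, the Chebyshev recurrence for $g_\nu$ runs at most to degree $S/\nu$. This takes at most $S(1+\log S)=\Ot(D)$ products with $G$ in total. One fast sine transform of length $D$ then serves all thresholds. By (\ref{balance}) the work is $\Ot(N)$.

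We have $\|T_m(G)\|\le1$. By the Hanson--Wright inequality \cite{RV}, an average of $l$ independent samples $g^TT_m(G)g$ differs from the trace by more than $C(\sqrt{nu/l}+u/l)$ with probability at most $2e^{-u}$. Taking $u=C\log N$, we obtain with high probability
\[
|\widetilde c_m-\tr T_m(G)|^2\le C\,\frac{nm}S\log^2N,\qquad1\le m<D.
\]
Before rounding, the error in $\tr\sigma_i(G)$ is $\mathcal E(i\eps)$, where
\[
\mathcal E(\theta)=\frac2\pi\sum_{m=1}^{D-1}e^{-\pi qm^2/(2D^2)}\,\frac{\widetilde c_m-\tr T_m(G)}m\,\sin m\theta .
\]
The threshold angles belong to the grid $\pi l/D$, $0<l<D$, on which these sines are orthogonal. Therefore
\[
\sum_y\mathcal E(\theta(y))^2\le CD\sum_{m=1}^{D-1}\frac{n\log^2N}{mS}\le C\,\frac{nD}S\log^3N\le C\Lambda^{d/2}\log^{-7}N .
\]
If $|\mathcal E(\theta(y))|\le1/4$, then (\ref{sandwich}) and rounding give $e(y)=0$. Otherwise $e(y)\le|\mathcal E(\theta(y))|+3/4\le4|\mathcal E(\theta(y))|$. This proves (\ref{counterror}).

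Step 3 takes $rD$ products with $G$ and a sine transform, hence $\Ot(N)$ operations. With high probability, every vector $v$ of an orthonormal eigenbasis of $G$ has weight $r^{-1}\sum_\nu(v^Tg'_\nu)^2\in[1/2,2]$. Expanding the quadratic forms in this basis and using (\ref{windows}) gives (\ref{dimension}), since the errors $2\zeta$ contribute at most $8N\zeta<1/2$.
\end{proof}

\subsection{Multilevel method for the whole spectrum}

The counts of the different levels are now merged into a list of eigenvalues. They need not be monotone in $y$. Thresholds of different levels are regarded as distinct even if their values coincide.

\begin{algorithm}\label{alg:full} Multilevel Scheme
\begin{enumerate}
\item For $j=1,\dots,J$, run Algorithms \ref{alg:coarse} and \ref{alg:count} with $\Lambda=\Lambda_j$.
\item For $k=1,\dots,N$, let $z_k$ be the largest threshold $y$, of any level, with $\tN(y)\ge k$. Put $z_k=0$ if there is none.
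\item Let $\tmu_k$ be an active threshold nearest to $z_k$. Return $\widetilde\lambda_k=1/\tmu_k$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:error}
In the setting of Section 2, the following holds with high probability. For every $k\in\{1,\dots,N\}$ there is an index $k'$ such that
\begin{equation}\label{main}
\Big|\frac1{\widetilde\lambda_k}-\frac1{\bar\lambda_{k'}}\Big|\le\tau h^2,\qquad|k'-k|\le\sqrt k .
\end{equation}
One can take $k'=k$ for every $k\le\sqrt N$, and for all but at most $\sqrt N$ of the remaining indices.
\end{theorem}
\begin{proof}
Assume the conclusions of Theorems \ref{thm:coarse} and \ref{thm:count} on all levels. Since $\mu_N\ge ch^2$, we have $4\delta\le\mu_N$. We begin with three facts.

(a) \emph{For every $k$ there is a threshold in $(\mu_k-2\delta,\mu_k-\delta]$.} Indeed, $\mu_k-\delta$ lies in some $[1/\Lambda_j,2/\Lambda_j]$. Round its angle up to a multiple of $\eps$ and use (\ref{resolve}). This threshold is at least $\mu_k/2$.

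(b) \emph{Every $\mu_k$ is within $\delta$ of an active threshold, and every active threshold is within $\delta$ of some $\mu_k$.} For the first claim, some level has a threshold with $|\theta(y)-\theta_k|\le\eps$, and it is active by (\ref{match}) and (\ref{dimension}). For the second, the same two estimates give $k$ with $|\theta(y)-\theta_k|\le6\eps$. In both cases (\ref{resolve}) applies.

(c) \emph{A threshold $y\ge\mu_k/2$ belongs to a level with $\Lambda\le C_*k^{2/d}$.} This holds because $\Lambda\le4/y\le8\bar\lambda_k$.

Say that $k$ is \emph{missed} at $y$ if
\[
\cN(y-\delta)<k\le\tN(y)\qquad\text{or}\qquad\tN(y)<k\le\cN(y+\delta).
\]
Suppose that $k$ is not missed at any threshold $y\ge\mu_k/2$. If $y>\mu_k+\delta$, then $\cN(y-\delta)<k$, so $\tN(y)<k$. The threshold in (a) has $\cN(y+\delta)\ge k$, so $\tN(y)\ge k$. Hence
\[
\mu_k-2\delta\le z_k\le\mu_k+\delta .
\]
By (b), $|\tmu_k-z_k|\le3\delta$, and thus $|\tmu_k-\mu_k|\le5\delta\le\tau h^2$. For $k\le\sqrt N$, fact (c) and Theorem \ref{thm:count} show that $e(y)=0$ at all thresholds $y\ge\mu_k/2$. So we can take $k'=k$ for these indices.

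At most $e(y)$ indices are missed at $y$. By (\ref{counterror}) and the Cauchy--Schwarz inequality, the number of indices missed anywhere is at most
\[
\sum_{j=1}^J\Big(\frac C{\delta\Lambda_j}\Big)^{1/2}\frac{\Lambda_j^{d/4}}{\log^3N}
\le C\sum_{j=1}^J\frac{\big(\Lambda_j^{d/2-1}h^{-2}\big)^{1/2}}{\log^{5/2}N}
\le\frac{C\sqrt N}{\log^{3/2}N}\le\sqrt N .
\]

It remains to prove (\ref{main}) for an arbitrary $k>\sqrt N$. Put $l=\lfloor\sqrt k\rfloor$, $k_-=k-l$ and $k_+=\min(k+l,N)$. By (c) and (\ref{counterror}), every threshold $y\ge\mu_{k_+}/2$ has $e(y)\le C\sqrt k/\log^3N\le l$. For $y>\mu_{k_-}+\delta$ this gives $\tN(y)\le k_--1+l<k$. Hence $z_k\le\mu_{k_-}+\delta$.

Let $y_*$ be an active threshold within $\delta$ of $\mu_{k_-}$. If $z_k\le y_*$, then $\tmu_k\le y_*$. Otherwise $0<z_k-y_*\le2\delta$, and $\tmu_k\le z_k+2\delta$. In both cases
\[
\tmu_k\le\mu_{k_-}+3\delta.
\]
If $k+l\le N$, the threshold given by (a) for $k_+$ has $\tN(y)\ge k_+-l=k$. Then $z_k\ge\mu_{k_+}-2\delta$, and the same argument yields
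\[
\tmu_k\ge\mu_{k_+}-5\delta .
\]
If $k+l>N$, this inequality follows directly from (b).

By (b), $|\tmu_k-\mu_m|\le\delta$ for some $m$. Let $k'$ be the integer in $[k_-,k_+]$ nearest to $m$. If $m<k_-$, then $\tmu_k\ge\mu_{k_-}-\delta$, and if $m>k_+$, then $\tmu_k\le\mu_{k_+}+\delta$. With the last two displays we obtain $|\tmu_k-\mu_{k'}|\le5\delta$ in every case.
\end{proof}

We next estimate the computational work.

\begin{theorem}\label{thm:work}
Algorithm \ref{alg:full} needs $\Ot(N)$ operations. It solves only $(\log N)^{\mathcal O(1)}$ source problems in $V_h$, all of them positive definite.
\end{theorem}
\begin{proof}
There are $\mathcal O(\log N)$ levels, and each costs $\Ot(N)$ by Theorems \ref{thm:coarse} and \ref{thm:count}. Source problems occur only in Algorithm \ref{alg:coarse}, with $p$ of them for each column of $\Gamma$ and for each colour. The total number of thresholds is at most $\sum_jC/(\delta\Lambda_j)=\Ot(h^{-2})=\Ot(N)$. After sorting them, steps 2 and 3 take one sweep each.
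\end{proof}

\subsection{A variant without exceptional indices}

The exceptions come only from the sampling error in $\widetilde c_m$. They disappear if the traces are computed exactly, and the locality of $G$ keeps the cost of doing so low. Let $\omega\in[2,3]$ be such that real $m\times m$ matrices can be multiplied by a bilinear algorithm in $\mathcal O(m^\omega)$ operations.

\begin{theorem}\label{thm:exact}
In the setting of Section 2, one can compute with high probability numbers $\widetilde\lambda_k$ such that
\[
|1/\widetilde\lambda_k-1/\bar\lambda_k|\le\tau h^2\qquad\text{for all }k=1,\dots,N,
\]
in $\Ot(N^{(\omega+1)/3})$ operations if $d=2$ and $\Ot(N^{(4\omega+2)/9})$ operations if $d=3$.
\end{theorem}
\begin{proof}
In step 2 of Algorithm \ref{alg:count} use $\widetilde c_m=\tr T_m(G)$. By (\ref{sandwich}), all $e(y)$ vanish. No index is missed, and the proof of Theorem \ref{thm:error} gives the error estimate. We must bound the cost of the traces on one level.

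Group the columns of $Q$, by the centres of their cubes, into cubical cells of side $\rho$. Each cell contains $\Ot(1)$ columns, and $G$ couples only equal or touching cells. All columns lie in a box with $w=\lceil C\Lambda^{1/2}\rceil$ cells per side.

Let $G_U$ be the principal submatrix belonging to a box $U$ with at most $u$ cells per side. As formal power series,
\begin{equation}\label{logdet}
-\frac12\log\det\big((1+z^2)I-2zG_U\big)=\sum_{m\ge1}\frac{z^m}m\tr T_m(G_U).
\end{equation}
We compute the determinant over the ring $\mathbb R[z]/(z^D)$ by nested dissection \cite{LRT}. All pivot blocks are congruent to the identity modulo $z$. Their inverses and determinants can thus be computed by block recursion without pivoting, at the cost of matrix multiplication up to a logarithm. At each dyadic scale $v\le u$ there are $\mathcal O((u/v)^d)$ frontal matrices of order $\Ot(v^{d-1})$. Since $(d-1)\omega\ge d$, the total is $\Ot(u^{(d-1)\omega})$ ring operations. A ring operation and the final logarithm each cost $\Ot(D)$ real operations \cite{BK}. Hence all $\tr T_m(G_U)$ with $m<D$ are obtained in
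\begin{equation}\label{boxcost}
\Ot\big(Du^{(d-1)\omega}\big)\quad\text{operations, where }D=\Ot\big((hw)^{-2}\big).
\end{equation}

If $w\le h^{-2/3}$, apply this to $G$ itself. The cost is $\Ot(h^{-2}w^{(d-1)\omega-2})$, which is nondecreasing in $w$.

If $w>h^{-2/3}$, divide each coordinate axis into intervals of $D$ cells. Give each interval the sign $-1$ and each union of two consecutive intervals the sign $+1$. A nonempty set of integers of diameter less than $D$ lies either in one interval and two unions, or in no interval and one union. In both cases the signs of the sets containing it sum to $1$. Let $U$ run through the products of $d$ such intervals or unions, and let $\operatorname{sgn}U$ be the product of their signs. The trace of $G^m$ is a sum over closed walks of length $m$, and for $m<D$ the cell coordinates of a walk have diameter less than $D$ on each axis. Therefore
\[
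\tr T_m(G)=\sum_U\operatorname{sgn}U\,\tr T_m(G_U),\qquad m<D.
\]
There are $\mathcal O((1+w/D)^d)$ nonempty boxes, each of side at most $2D$, and $D=\Ot(w)$. By (\ref{boxcost}) the cost is
\[
\Ot\big(w^dD^{(d-1)(\omega-1)}\big)=\Ot\big(w^d(hw)^{-2(d-1)(\omega-1)}\big),
\]
which is nonincreasing in $w$.

At $w=h^{-2/3}$ both bounds equal $\Ot(h^{-2(1+(d-1)\omega)/3})$. With $N\asymp h^{-d}$ this is the asserted work. The rest of Algorithm \ref{alg:full} costs $\Ot(N)$.
\end{proof}

\begin{remark}
Classical matrix multiplication gives the exponents $4/3$ and $14/9$. The value $\omega=2.376$ from \cite{CW} gives $\mathcal O(N^{1.13})$ and $\mathcal O(N^{1.28})$.
\end{remark}

\section{Multilevel algorithm for the eigenfunctions}

Writing down $N$ eigenfunctions takes $N^2$ numbers, so we represent them by a fast transform. We need the following result on sparse subspace embeddings.

\begin{lemma}[{\cite[Theorems 1.2 and 3.4]{CDDR}}]\label{lem:embed}
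Let $n\le N$ and $\log^5N\le K\le CN$. There is a random matrix $\Phi$ with $n$ columns and at most $CK$ rows, with unit columns having $\mathcal O(\log^4N)$ nonzero entries each, with the following property. For any fixed subspace of $\mathbb R^n$ of dimension at most $K$, with high probability,
\[
\tfrac12\|x\|\le\|\Phi x\|\le2\|x\|\qquad\text{for all $x$ in the subspace}.
\]
\end{lemma}

The matrix $\Phi$ is a sparse random sign matrix and is drawn in $\Ot(n)$ operations. If $CK\ge n$, one takes $\Phi=I$.

\begin{algorithm}\label{alg:frame} Eigenfunction Transform
\begin{enumerate}
\item Run step 1 of Algorithm \ref{alg:full}. For every active threshold $y$, draw a matrix $\Phi_y$ from Lemma \ref{lem:embed} with $K=K(y)+\lceil\log^5N\rceil$.
\item Define $W:\mathbb R^N\to\mathbb R^M$ by
\[
Wx=\big(\Phi_y\,w_y(G)\,Q^Tx\big)_{y\ \rm active},
\]
where $G$ and $Q$ belong to the level of $y$. Label row $i$ with the threshold $y_i$ of its block.
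\item Define
\[
\Psi=\frac1{\sqrt{120}}\,W\sum_{m=0}^{600q}\binom{2m}m4^{-m}\Big(I-\frac{W^TW}{120}\Big)^m .
\]
Let $\psi_1,\dots,\psi_M\in V_h$ be the functions identified with the rows of $\Psi$.
\end{enumerate}
The matrices $W$ and $\Psi$ are never formed.
\end{algorithm}

\begin{theorem}\label{thm:frame}
In the setting of Section 2, the following holds with high probability. We have $M\le CN$, and for every $i$,
\begin{equation}\label{localized}
\operatorname{dist}_b\big(\psi_i,\ \operatorname{span}\{\bar u_k:|\mu_k-y_i|\le\tau h^2\}\big)\le N^{-s}.
\end{equation}
For all $v\in V_h$,
\begin{align}
\Big\|v-\sum_{i=1}^Mb(v,\psi_i)\psi_i\Big\|_b&\le N^{-s}\|v\|_b,\label{tight}\\
\Big\|P_hTv-\sum_{i=1}^My_i\,b(v,\psi_i)\psi_i\Big\|_b&\le\tau h^2\|v\|_b.\label{diagonal}
\end{align}
The setup costs $\Ot(N)$ operations. So does each evaluation of the maps $v\mapsto(b(v,\psi_i))_i$ and $(\alpha_i)_i\mapsto\sum_i\alpha_i\psi_i$ in the nodal basis, with error at most $N^{-s}$ times the norm of the input.
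\end{theorem}
\begin{proof}
\emph{Size.} On one level, an index $k$ is counted on the right of (\ref{dimension}) for at most ten thresholds. By (\ref{resolve}) and (\ref{match}) this requires $\mu_k\in I_\Lambda$, which holds on at most four levels. Hence $\sum_yK(y)\le160N$. A level has at most $\min(10n,D)\le\sqrt{10nD}=\Ot(\sqrt N)$ active thresholds, by (\ref{balance}). It follows that $M\le CN$.

\emph{Work.} To apply $W$, compute $T_m(G)Q^Tx$ for $m<D$ on each level. A sine transform in each of the $n$ coordinates gives all vectors $w_y(G)Q^Tx$, and each $\Phi_y$ costs $\Ot(n)$. By (\ref{balance}) the total is $\Ot(N)$. For $W^T$ the transposed steps are done in reverse order, with Clenshaw's recurrence for the sum $\sum_mT_m(G)x_m$. A product with $\Psi$ or $\Psi^T$ takes $\mathcal O(q)$ products with $W$ and $W^T$. Lemma \ref{lem:solve} provides the conversion to and from the nodal basis.

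\emph{Comparison with the fine level.} Let $\Pi_y$ be the orthogonal projection onto the span of the $\bar u_k$ with $|\theta_k-\theta(y)|\le3\eps$, the angles being those of the level of $y$. Define
\[
W_0x=\big(\Phi_y\,Q^Tw_y(F)\Pi_yx\big)_{y\ \rm active}.
\]
By Markov's inequality for polynomials, $w_y$ has Lipschitz constant at most $2D^2$ on $[-1,1]$. Comparing entries in eigenbases of $G$ and $F$, and using (\ref{compress}), we get
\[
\|w_y(G)Q^T-Q^Tw_y(F)\|_{\rm F}\le2D^2\|GQ^T-Q^TF\|_{\rm F}\le2D^2\sqrt N\zeta .
\]
Moreover $\|w_y(F)(I-\Pi_y)\|\le2\zeta$, $\|\Phi_y\|\le\sqrt N$ and $D\le N^2$. Hence $W-W_0$ is negligible.

\emph{Frame bounds.} Let $\|x\|=1$. By (\ref{windows}), $w_y(G)Q^Tx$ is within $2\zeta$ of the span of the eigenvectors of $G$ whose angles are within $3\eps$ of $\theta(y)$. This span does not depend on $x$ or $\Phi_y$, and its dimension is at most $K(y)$ by (\ref{dimension}). So Lemma \ref{lem:embed} applies to it.

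By (\ref{angle}) and (\ref{resolve}), a vector $v$ in the range of $\Pi_y$ has the form $Fv'$ with $\|v'\|\le e^2\|v\|$. Then (\ref{compress}) gives $\|(I-QQ^T)v\|\le e^2\zeta\|v\|$. Thus $\|w_y(G)Q^Tx\|$ differs negligibly from $\|w_y(F)\Pi_yx\|$. Up to a negligible error, $\|Wx\|^2$ therefore lies between $\Sigma/4$ and $4\Sigma$, where
\[
\Sigma=\sum_{k=1}^N(x^T\bar u_k)^2\sum_{\substack{y\ \rm active\\|\theta_k-\theta(y)|\le3\eps}}w_y(\cos\theta_k)^2 .
\]
The inner sum has at most seven terms on each of at most four levels. As shown in fact (b) of the proof of Theorem \ref{thm:error}, one term has $|\theta_k-\theta(y)|\le\eps$. So the inner sum lies in $[1,28]$ up to a negligible error, and
\begin{equation}\label{framebounds}
\tfrac15I\le W^TW\le120I,\qquad\tfrac15I\le W_0^TW_0\le120I .
\end{equation}

\emph{Normalization.} Step 3 multiplies $W$ by the truncated binomial series for $(W^TW)^{-1/2}$. By (\ref{framebounds}) the remainder is at most $C(1-1/600)^{600q}\le C\zeta$. Hence $\Psi^T\Psi-I$ is negligible, which proves (\ref{tight}).

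Define $\Psi_0$ from $W_0$ by the formula of step 3. Since $\|X^m-X_0^m\|\le m\|X-X_0\|$ for contractions, $\Psi-\Psi_0$ is negligible. In the basis $\bar u_k$, the entry $(i,k)$ of $W_0$ vanishes unless $|y_i-\mu_k|<\delta$. So the entry $(k,l)$ of $W_0^TW_0$ vanishes unless $|\mu_k-\mu_l|<2\delta$. Consequently the entry $(i,k)$ of $\Psi_0$ vanishes unless
\[
|y_i-\mu_k|<\gamma:=(1200q+1)\delta,\qquad\text{and }\gamma\le\tau h^2/8 .
\]
This proves (\ref{localized}).

Finally let $\mathcal Y=\mathrm{diag}(y_i)$. Round all $y_i$ and $\mu_k$ down to multiples of $\gamma$. This changes $\mathcal Y\Psi_0-\Psi_0L^{-1}$ by at most $2\gamma\|\Psi_0\|$. When rows and columns are grouped by the rounded values, $\Psi_0$ is block tridiagonal. The rounded expression is $\gamma$ times the difference of its two off-diagonals, each of norm at most $\|\Psi_0\|$. Therefore $\|\mathcal Y\Psi_0-\Psi_0L^{-1}\|\le4\gamma\|\Psi_0\|$. Now
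\[
\Psi^T\mathcal Y\Psi-L^{-1}=\Psi^T(\mathcal Y\Psi-\Psi L^{-1})+(\Psi^T\Psi-I)L^{-1}
\]
has norm at most $4\gamma$ plus a negligible term. Since $L^{-1}$ represents $P_hT$ on $V_h$, this proves (\ref{diagonal}).
\end{proof}

\begin{remark}
Suppose that a group of the $\mu_k$ is separated from the others by more than $2\tau h^2$. Each space in (\ref{localized}) is then contained in the invariant subspace of the group or orthogonal to it. The part of the sum in (\ref{tight}) with labels within $\tau h^2$ of the group is therefore the spectral projection, up to an error $\mathcal O(N^{1-s})$. In particular, any eigenfunction isolated at this scale can be extracted in $\Ot(N)$ operations, whatever its index.
\end{remark}

\section{Concluding remarks}

The full multigrid method of \cite{Xie} makes one eigenpair as cheap as one source problem. For linear elements on quasi-uniform meshes we have shown that, up to logarithmic factors, this work also suffices for all but $\sqrt N$ eigenvalues at discretization accuracy and for a transform that diagonalizes the solution operator to the same accuracy.

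We have not removed the exceptional indices within nearly linear work. In two dimensions, Theorem \ref{thm:exact} would give $N^{1+o(1)}$ operations if the exponent of matrix multiplication were $2$. The functions $\psi_i$ form a redundant frame, and we do not know whether an orthonormal basis can be obtained at the same cost.

The results are asymptotic operation counts. The powers of $\log N$ are large, and no numerical experiments are reported. We have not analysed rounding errors; in particular, the Lanczos process without reorthogonalization in Algorithm \ref{alg:count} relies on exact arithmetic. Finite precision, graded meshes and higher order elements are left for further study.

\end{document}
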